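# On Recovering the Learning Curve of Kernel PCA from the Eigenspectrum of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a bounded kernel and $m$ independent examples, let $T_m$ be the expected training residual of $k$-dimensional kernel PCA, which is a tail sum of Gram eigenvalues, and let $V_m$ be the expected residual on new data. We prove a finite-sample form of the law $V_m\approx d(\sqrt m\,T_m)/d\sqrt m$, in which the derivative is a difference quotient and the error is explicit. No eigenvalue gap or bound on the dimension is needed. Both curves are approximated through one convex function that depends only on the second and fourth moments of the features. For features in the unit ball the error is negligible at every scale much larger than $k\ln m/m$, and we classify the pairs of curves that arise as limits at such scales. For $k=1$ this threshold is sharp. A local version reaches smaller scales when the sample is large relative to the maximal leverage and few eigenvalues lie near the cut.**

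## I. Introduction

Kernel PCA [2] projects data onto the $k$ leading eigenvectors of a sample correlation operator in a feature space. Shawe-Taylor, Williams, Cristianini and Kandola [1] identified two errors in this procedure. On average the $k$ largest Gram eigenvalues, divided by $m$, have too large a sum, and the subspace found captures too little of the new data. They bounded both errors by terms of order $\sqrt{k/m}$, and plotted the two on opposite sides of the population value.

We ask how these errors are related. It turns out that, above an explicit resolution, the first determines the second. The relation is the same for every bounded kernel and every distribution.

Sharper upper bounds than those of [1] were given by Blanchard *et al.* [3] and by Reiß and Wahl [4]. For a fixed distribution, limit theorems go back to [5], [6], and the limiting excess residual under an eigenvalue gap is studied in [7]. Recent work gives perturbation expansions for kernel matrices [8], [9], and relates eigenvalue displacement to reconstruction risk for a coalescing block of eigenvalues [10]. Our aim is a relation with the exact constant that holds uniformly, so that the kernel, the distribution and $k$ may all vary with $m$.

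In a regular model the two errors are asymptotically equal, which is the basis of Akaike's criterion [11]. Cortes *et al.* [12] used a similar symmetry to extrapolate learning curves. Watanabe [13] found relations between training and test errors of Bayes and Gibbs estimators in singular models. For PCA the symmetry fails in general, since a flat spectrum gives biased eigenvalues and no excess residual. The law proved here covers both extremes.

Our method has several sources. Lindeberg's replacement argument with a soft maximum is used in [14], [15]. Brailovskaya and van Handel [16] compare spectra of sums of random matrices with Gaussian ones, with errors that involve the dimension. Tropp [17] uses Stahl's theorem to compare an extreme eigenvalue with a Gaussian one, and we take that idea from him. Reading off a risk from a deterministic function of the noise is in the spirit of Chatterjee [18]. What we add is a two-sided comparison for sums of eigenvalues that is independent of the dimension and local in the spectrum, together with its consequences for learning curves.

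To state the results, let $\kappa$ be a kernel with a measurable feature map $\boldsymbol\psi$ into a separable Hilbert space $F$. Write $x=\boldsymbol\psi(\mathbf x)$ for a random feature vector, and assume throughout that $\|x\|\le R$. The process eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of $C=\mathbb E[xx']$.

For an i.i.d. sample of size $m$, let $\hat\lambda_i$ be the Gram eigenvalues. Let $\hat P_m$ be the projection found by $k$-dimensional kernel PCA, with ties broken in any measurable way. A superscript $>k$ denotes the sum of all but the first $k$ terms. Define
$$T_m=\mathbb E\Big[\tfrac1m\hat\lambda^{>k}\Big]=\lambda^{>k}-a_m,\qquad V_m=\mathbb E\|x-\hat P_mx\|^2=\lambda^{>k}+b_m,$$
where $x$ is independent of the sample. Both the *eigenvalue bias* $a_m$ and the *excess residual* $b_m$ are non-negative [1].

For a compact self-adjoint operator $A$, let $h(A)$ be the maximum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank at most $k$. Let $\Gamma$ be the centred Gaussian Hilbert–Schmidt operator with the same covariance as $xx'$. Put
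$$u(\sigma)=\mathbb E\,h(C+\sigma\Gamma)-h(C).$$
This convex function defines the two *Gaussian curves*
$$a^G(t)=u(\sigma),\qquad b^G(t)=\sigma u'(\sigma)-u(\sigma),\qquad \sigma=t^{-1/2},$$
where $u'$ is the right derivative. Both curves are non-increasing in $t$.

We also need a measure of accuracy. Fix an integer $q\ge2$ and write $L=\ln(3m)$. The letter $c$ denotes positive constants depending only on $q$, and $c_0$ is one sufficiently large constant of this kind. If $\lambda_k>0$, define
$$\ell=\operatorname*{ess\,sup}\,\langle x,(C+\lambda_kI)^{-1}x\rangle,\qquad \rho=c_0\sqrt{\ell L/m},\qquad k_*=\#\{i\le k:\lambda_i\le\lambda_{k+1}+\rho\lambda_k\}.$$
Thus $\ell$ is the maximal leverage, and $k_*$ counts the retained eigenvalues that lie close to the cut. Call a pair $(\gamma,\varepsilon)$ *admissible at $m$* in either of two cases:

- *Global:* $0<\gamma\le1$ and $\varepsilon=R^2kL/m$.
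- *Local:* $\lambda_k>0$, $\rho\le\gamma\le1$ and $\varepsilon=\lambda_k\ell k_*L/m+R^2m^{-q}$.

Let $\Delta_m$ be the infimum of $\gamma\,a^G(m/36)+\varepsilon/\gamma$ over admissible pairs.

**Theorem 1:** For every bounded kernel and every distribution, all $m\ge\max(k,2)$ and all $0<\delta\le\frac12$,
$$|a_m-a^G(m)|\le c\Delta_m,$$
$$b^G((1+\delta)m)-\frac{c\Delta_m}{\delta}\ \le\ b_m\ \le\ b^G((1-\delta)m)+\frac{c\Delta_m}{\delta}.$$

The error $\Delta_m$ is a vanishing fraction of $a^G(m/36)$ whenever the latter is much larger than $R^2kL/m$. Since $a^G(t)\le R^2\sqrt{k/t}$, we always have
$$\Delta_m\le cR^2\big[(k/m)^{3/4}\sqrt L+kL/m\big].$$
The local case can give much more. If $\rho\le1$ and the relative gap at $k$ exceeds $\rho$, then $k_*=0$ and $\varepsilon=R^2m^{-q}$. Corollary 10 treats a class of kernels with polynomially decaying eigenvalues.

The second theorem removes the Gaussian model from the statement.

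**Theorem 2:** For every bounded kernel and every distribution, if $\max(k,2)\le m<n\le4m$ then
$$V_n-E\ \le\ \frac{\sqrt n\,T_n-\sqrt m\,T_m}{\sqrt n-\sqrt m}\ \le\ V_m+E,\qquad E=\frac{c\,n}{n-m}(\Delta_m+\Delta_n).$$

The middle term involves only Gram eigenvalues. For $n=4m$ it equals $2T_{4m}-T_m$. Informally, the generalisation gap $V_m-T_m$ is twice the derivative of $T_m$ with respect to $\ln m$.

The third theorem says which curves can occur. Consider a sequence of problems indexed by $m$, in which the kernel, the distribution and $k=o(m)$ may all change. Call a positive sequence $s_m$ a *resolved scale* if, for each $t>0$, the $m$-th problem has a pair admissible at $\lceil tm\rceil$ with $\gamma\to0$ and $\varepsilon/(\gamma s_m)\to0$. This holds in particular when $s_m/(R^2kL/m)\to\infty$.

**Theorem 3:** Let $s_m$ be a resolved scale, and suppose that the finite limit
$$\Phi(r)=\lim_{m\to\infty}\ r\,a_{\lceil r^2m\rceil}/s_m \tag{1}$$
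exists for every $r>0$. Then $\Phi$ is non-negative, convex and non-increasing, and wherever it is differentiable
$$\lim_{m\to\infty}\ b_{\lceil r^2m\rceil}/s_m=-\Phi'(r). \tag{2}$$
Conversely, every non-negative, convex, non-increasing function on $(0,\infty)$ arises in this way, with $k=R=1$ and $s_m/(L/m)\to\infty$.

For example, suppose the limiting bias decays like the power $-\theta$ of the sample size. Then necessarily $\theta\ge\frac12$, and the ratio of excess residual to bias is $2\theta-1$. Akaike's symmetry is the case $\theta=1$, and a flat spectrum is the case $\theta=\frac12$. A corner of $\Phi$ produces a jump in the limiting learning curve, so the change of sample size in Theorem 1 cannot be omitted.

Finally, for $k=1$ the global threshold is exact, including its logarithm.

**Theorem 4:** Let $k=R=1$ and $s_m=\ln m/m$. There are two sequences of problems with the same limit $\Phi$ in (1), such that $b_{\lceil r^2m\rceil}/s_m$ is zero for the first and has a positive limit for the second, for every $r>0$.

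At this scale, therefore, no rule can recover the limiting excess residual from the limiting bias.

Section II collects the background. Section III smooths the function $h$, and Section IV uses the smoothing to make the Gaussian comparison. Section V deduces Theorems 1 and 2 and the direct part of Theorem 3. The converse, Theorem 4 and an application are in Section VI.

## II. Background and Techniques

We use three known results.

**Theorem A** (Stahl [19]): If $A$ and $D$ are Hermitian matrices, there is a finite positive measure $\nu$ on $[\lambda_{\min}(D),\lambda_{\max}(D)]$ such that $\operatorname{tr}\exp(A+tD)=\int e^{ts}\nu(ds)$ for all real $t$.

**Theorem B** (Bernstein's inequality; [20, Theorem 7.7.1] and [21]): Let $\xi_i$ be finitely many independent, centred, self-adjoint Hilbert–Schmidt operators. Suppose that $\|\xi_i\|\le b$ and $\sum_i\mathbb E\xi_i^2\preceq W$, and put $v=\|W\|>0$. For $t\ge\sqrt v+b/3$,
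$$\Pr\Big\{\Big\|\sum_i\xi_i\Big\|\ge t\Big\}\le\frac{8\operatorname{tr}W}{v}\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**Theorem C** (see [22, Chapter 10]): The central limit theorem holds for i.i.d. centred, square integrable random elements of a separable Hilbert space.

By scaling we take $R=1$ in Sections II–V. Adding unused coordinates changes none of our quantities, so we also take $F$ to be infinite dimensional. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The function $h$ is convex, and
$$|h(A)-h(B)|\le\min\{k\|A-B\|,\ \sqrt k\,\|A-B\|_2\}. \tag{3}$$

Let $X_i=x_ix_i'$ and $\hat C_n=\frac1n\sum_{i\le n}X_i$. The non-zero eigenvalues of $n\hat C_n$ are those of the Gram matrix. Hence
$$a_n=\mathbb E\,h(\hat C_n)-h(C),\qquad b_n=h(C)-\mathbb E\operatorname{tr}(\hat P_nC).$$
The sequence $a_n$ is non-increasing, because $\hat C_{n+1}$ is the average of its leave-one-out versions and $h$ is convex.

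The sample size controls both the amplitude of the noise and the shape of its distribution. We separate these two roles by setting
$$Z_n=\sqrt n(\hat C_n-C),\qquad u_n(\sigma)=\mathbb E\,h(C+\sigma Z_n)-h(C).$$

**Lemma 5:** The functions $u_n$ and $u$ are convex and non-decreasing on $[0,\infty)$, vanish at $0$, and are at most $\sigma\sqrt k$. Moreover $u_n\to u$ pointwise. For $z\ge0$,
$$u_n(z/\sqrt n)\ge z\,a_n+(z-1)b_n, \tag{4}$$
with equality at $z=1$.

*Proof:* The functions are convex, vanish at $0$, and are non-negative by Jensen's inequality. They are therefore non-decreasing. We have $\mathbb E\|Z_n\|_2^2=\mathbb E\|\Gamma\|_2^2\le1$. With (3) this gives the upper bound and uniform integrability, so convergence follows from Theorem C. Finally,
$$h(C+zZ_n/\sqrt n)\ge\operatorname{tr}\big(\hat P_n(z\hat C_n+(1-z)C)\big),$$
with equality at $z=1$. Taking expectations gives (4). □

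So $a_n$ and $b_n$ specify a tangent to $u_n$. Our task is to show that $u_n$ hardly depends on $n$.

## III. Smoothing a Sum of Eigenvalues

Fix $\eta>0$ and an integer $d\ge k+2$. Let $A$ be self-adjoint of rank at most $d-k-1$. Pad its non-zero eigenvalues with zeros to obtain a list $\mu_1\ge\dots\ge\mu_d$. Then $h(A)=\mu_1+\dots+\mu_k$. Define
$$f(A)=\eta\ln\sum_{J\subseteq\{1,\dots,d\},\ |J|=k}\exp\Big(\frac1\eta\sum_{i\in J}\mu_i\Big).$$
The normalised summands form a distribution on the sets $J$. Let $p_i$ be the probability that $i\in J$. Equal eigenvalues have equal $p_i$. We may therefore define an operator $P(A)$ that acts as $p_i$ on the whole eigenspace of $A$ for $\mu_i$, including the kernel. Clearly $0\preceq P(A)\preceq I$.

Suppose $\operatorname{rank}A+\operatorname{rank}D\le d-k-1$. Restrict both operators to a $d$-dimensional subspace containing their ranges. On its $k$-th exterior power, let $A^{[k]}$ be the sum of the actions of $A$ on the $k$ factors. This operator is linear in $A$ and has eigenvalues $\sum_{i\in J}\mu_i$. Thus
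$$g(t):=f(A+tD)=\eta\ln\operatorname{tr}\exp\big((A^{[k]}+tD^{[k]})/\eta\big).$$
Differentiating, and evaluating the trace in a basis of wedge products of eigenvectors, gives
$$g'(t)=\operatorname{tr}\big(P(A+tD)D\big). \tag{5}$$
By Theorem A we also have
$$g(t)=\eta\ln\int e^{ts/\eta}\nu(ds), \tag{6}$$
for a positive measure $\nu$ on $[-\|D\|_1,\|D\|_1]$.

For the local case write $\tau=\lambda_k$, and put
$$\bar B=(C+\tau I)^{-1/2}B(C+\tau I)^{-1/2},\qquad \|B\|_\tau=\|\bar B\|.$$
Note that $\frac12\le\|\bar C\|\le\operatorname{tr}\bar C\le\ell$.

**Lemma 6:** Let $A$ have rank at most $d-k-1$.

1. We have $0\le f(A)-h(A)\le\eta k\ln d$.
2. If $\rho\le1$, $\eta\ln d\le\rho\tau/10$ and $\|A-C\|_\tau\le\rho/20$, then $f(A)-h(A)\le\eta k_*\ln d+2\eta d^{-3}$.
3. If $\eta\ln d\le\tau$ and $\|A-C\|_\tau\le\frac14$, then $I-P(A)\preceq6\tau(C+\tau I)^{-1}$.

*Proof:* Part 1 holds because there are at most $d^k$ sets $J$.

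Let $i\le k$. A set that omits $i$ has largest element greater than $k$. Replacing that element by $i$ is an at most $d$-to-one map, so
$$1-p_i\le d\exp\big(-(\mu_i-\mu_{k+1})/\eta\big). \tag{7}$$

For part 2, the minimax principle gives $\mu_{k+1}\le\lambda_{k+1}+\rho\tau/10$. For $i\le k-k_*$ it gives
$$\mu_i\ge\lambda_i-\frac{\rho}{20}(\lambda_i+\tau)\ge\lambda_{k+1}+\frac{17}{20}\rho\tau.$$
Hence $\mu_i-\mu_{k+1}\ge5\eta\ln d$, and $1-p_i\le d^{-4}$ by (7). The sets containing $\{1,\dots,k-k_*\}$ therefore have total probability at least $1-d^{-3}$. There are at most $d^{k_*}$ of them, which proves part 2.

For part 3 we have $A+\tau I\succeq\frac34(C+\tau I)$ and $\mu_{k+1}\le3\tau/2$. If $\mu_i\ge5\tau/2$ then $i\le k$, and (7) with $\eta\le\tau$ gives $1-p_i\le\exp(5/2-\mu_i/\tau)$. For the other eigenvalues we use $1-p_i\le1$. In both cases $1-p_i\le4\tau/(\mu_i+\tau)$. Thus
$$I-P(A)\preceq4\tau(A+\tau I)^{-1}\preceq6\tau(C+\tau I)^{-1}.\qquad\square$$

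The next lemma shows that the curvature of $f$ changes only by a small factor over a short step. Because the error is relative, it can later be absorbed by slightly increasing the noise.

**Lemma 7:** Let $0<\gamma\le1$ and $t_0>0$. The inequalities
$$e^{-\gamma}g''(0)-\theta\le g''(t)\le e^\gamma g''(0)+\theta,\qquad0\le t\le t_0, \tag{8}$$
hold in each of the following cases.

1. $\|D\|_1\le3$ and $\eta\ge6t_0/\gamma$. Here $\theta=0$.
2. $|g'(t)-\operatorname{tr}D|\le\beta$ for $|t|\le t_1$, with $t_0\le t_1/4$ and $\eta\ge5\beta t_0/\gamma$. Here $\theta=c\,\eta t_1^{-2}e^{-\beta t_1/\eta}$.

*Proof:* Let $\nu_t$ be the probability measure proportional to $e^{ts/\eta}\nu(ds)$, and let $\zeta=s-\operatorname{tr}D$. By (6), under $\nu_t$ the variable $\zeta$ has mean $z_t=g'(t)-\operatorname{tr}D$ and variance $\eta g''(t)$. Since the mean minimises the mean square deviation,
$$\eta g''(t)\le\int(\zeta-z_0)^2d\nu_t,\qquad \eta g''(0)\le\int(\zeta-z_t)^2d\nu_0. \tag{9}$$
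In case 1 the support lies in an interval of length $6$. So $d\nu_t/d\nu_0$ lies in $[e^{-\gamma},e^\gamma]$, and (9) gives the result.

In case 2, integrating the bound on $g'$ shows that
$$\Big|\ln\int e^{t\zeta/\eta}d\nu_0\Big|\le\beta|t|/\eta,\qquad|t|\le t_1.$$
This has two consequences. First, for $0\le t\le t_0$ the density $d\nu_t/d\nu_0$ lies in $[e^{-\gamma},e^\gamma]$ on $\{|\zeta|\le4\beta\}$, and is everywhere at most $e\cdot e^{t_1|\zeta|/(4\eta)}$. Second,
$$\int_{|\zeta|>4\beta}e^{t_1|\zeta|/(2\eta)}d\nu_0\le e^{-2\beta t_1/\eta}\int e^{t_1|\zeta|/\eta}d\nu_0\le2e^{-\beta t_1/\eta}.$$
On $\{|\zeta|>4\beta\}$ both integrands in (9) are at most $2\zeta^2\le c(\eta/t_1)^2e^{t_1|\zeta|/(4\eta)}$. That region therefore contributes at most $c(\eta/t_1)^2e^{-\beta t_1/\eta}$ to either integral. On its complement we use the density bound as in case 1. □

## IV. Comparison with the Gaussian Model

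We first double the sample size while keeping the amplitude of the noise almost fixed.

**Lemma 8:** Let $n\ge m\ge\max(k,2)$, $0\le\sigma\le6/\sqrt m$ and $0<\gamma\le1$. Then
$$u_n(\sigma)\le u_{2n}(e^\gamma\sigma)+\mathcal E,\qquad u_{2n}(\sigma)\le u_n(e^\gamma\sigma)+\mathcal E,$$
with
$$\mathcal E=\frac{c\,k\ln(3n)}{\gamma\sqrt{mn}}. \tag{10}$$
Suppose in addition that $\tau>0$, $\rho\le1$, $n\le m^{6q}$ and $\gamma\sqrt{n/m}\ge\rho/7$. Then we may instead take
$$\mathcal E=\frac{c\,\tau\ell k_*L}{\gamma\sqrt{mn}}+c\,m^{-q-1}. \tag{11}$$
Here $\rho$, $k_*$ and $L$ are evaluated at $m$.

*Proof:* **Step 1: reduction to finite rank.** Put $M=n^{4q}$ and $d=10nM$. Let $C_M$ be $C$ truncated to its $M$ leading eigenvalues. Using independent copies of $X=xx'$, define
$$Y=X-\frac1M\sum_{j=1}^MX^{(j)}.$$
Then $\mathbb EY=0$, $\|Y\|_1\le2$ and $\operatorname{rank}Y\le M+1$.

We use two kinds of random direction, $Y$ and $(Y+Y')/\sqrt2$, where $Y'$ is an independent copy of $Y$. Let $D_1,\dots,D_n$ be of one kind and $D_1^*,\dots,D_n^*$ of the other, all independent. With $\alpha=\sigma/\sqrt n$, set
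$$H=C_M+\alpha\sum_iD_i,\qquad H^*=C_M+e^\gamma\alpha\sum_iD_i^*.$$
Suppose we replace $C_M$ by $C$, and each average of the $X^{(j)}$ by $C$. By (3), this changes $\mathbb Eh(H)$ and $\mathbb Eh(H^*)$ by at most
$$k/M+e\sigma\sqrt{k/M}\le c\,n^{-2q},$$
which is absorbed by (10) and by (11). The two assignments of kinds then give the two inequalities of the lemma. It thus suffices to bound $\mathbb Eh(H)-\mathbb Eh(H^*)$ from above.

**Step 2: replacement.** Put $t_0=17/\sqrt{mn}$, so that $e^\gamma\alpha\le t_0$. Replace the summands of $H$ by those of $H^*$ one at a time. At the $i$-th replacement let $A_i$ be $C_M$ plus the other $n-1$ summands. This operator is independent of $D_i$ and $D_i^*$. All ranks involved add up to at most $d-k-1$.

Condition on $A_i=A$. By (5), $g'(0)$ has mean zero for both kinds of direction.

The mean of $g''(0)$ is the same number $Q\ge0$ for both kinds. Indeed, the mixed derivative of $f(A+sY+tY')$ at the origin is the derivative at $t=0$ of $\operatorname{tr}(P(A+tY')Y)$. This expression has mean zero for every $t$. We may differentiate under the expectation, since (6) bounds the second derivatives by $c/\eta$.

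Suppose (8) holds for almost every direction of both kinds. Taylor's formula then gives
$$\mathbb Ef(A+\alpha D_i)-\mathbb Ef(A+e^\gamma\alpha D_i^*)\le\frac{\alpha^2}2(e^\gamma Q+\theta)-\frac{e^{2\gamma}\alpha^2}2(e^{-\gamma}Q-\theta)\le t_0^2\theta. \tag{12}$$

**Step 3: the global bound.** Take $\eta=6t_0/\gamma$. Case 1 of Lemma 7 applies, so summing (12) gives $\mathbb Ef(H)\le\mathbb Ef(H^*)$. By part 1 of Lemma 6,
$$\mathbb Eh(H)-\mathbb Eh(H^*)\le\eta k\ln d.$$
This proves (10).

**Step 4: the local bound.** Take
$$\beta=9\tau\ell,\qquad t_1=\frac1{8\ell},\qquad\eta=\frac{5\beta t_0}\gamma.$$
The extra assumptions give $m\ge c_0^2\ell$, $\ln d\le cL$ and $\eta\le c\tau\ell/(\rho m)=c\rho\tau/(c_0^2L)$, where $c$ does not depend on $c_0$. For $c_0$ large it follows that
$$t_0\le t_1/4,\qquad\eta\ln d\le\rho\tau/10.$$

Call an operator $A$ *good* if $\|A-C\|_\tau\le\rho/20$. We claim that each of $A_1,\dots,A_n,H^*$ is good with probability at least $1-m^{-10q}$.

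The truncation contributes $\|C-C_M\|_\tau\le\operatorname{tr}\bar C/M\le\rho/40$. Next, $0\preceq\bar X\preceq\ell I$, so $\|Y\|_\tau\le\ell$ and $\mathbb E\bar Y^2\preceq2\ell\bar C$. Theorem B therefore applies to the normalised random summands with
$$b=25\ell/m,\qquad W=578\,\ell\bar C/m,\qquad\operatorname{tr}W/\|W\|\le2\ell\le2m.$$
At $t=\rho/40$ its exponent has magnitude at least a fixed multiple of $c_0^2L$. This proves the claim for $c_0$ large.

Now let $A$ be good, let $D$ be a direction of either kind, and let $|t|\le t_1$. Then
$$\|A+tD-C\|_\tau\le\frac1{20}+\frac{\sqrt2}8<\frac14.$$
By part 3 of Lemma 6, $0\le\langle x,(I-P(A+tD))x\rangle\le6\tau\ell$ for every $x$ in the support of the distribution. Hence (5) gives
$$|g'(t)-\operatorname{tr}D|\le6\sqrt2\,\tau\ell\le\beta.$$
Case 2 of Lemma 7 applies. Since $\beta t_1\ge\tau\ge10\eta\ln d$ and $\eta\le1$, the right side of (12) is at most $c\,d^{-10}$.

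If $A$ is not good, the left side of (12) is at most $6t_0$, by (5). Summing over the $n$ replacements,
$$\mathbb Ef(H)-\mathbb Ef(H^*)\le c\,n(d^{-10}+m^{-10q})\le c\,m^{-q-1}.$$
Finally apply part 2 of Lemma 6 when $H^*$ is good, and part 1 otherwise. This gives
$$\mathbb Ef(H^*)-\mathbb Eh(H^*)\le\eta k_*\ln d+2d^{-3}+k\,m^{-10q}.$$
Together with $h(H)\le f(H)$, these bounds prove (11). □

Repeated doubling leads to the Gaussian model.

**Proposition 9:** Let $m\ge\max(k,2)$ and let $(\gamma,\varepsilon)$ be admissible at $m$. For $0\le\sigma\le2/\sqrt m$,
$$u_m(\sigma)\le u(e^\gamma\sigma)+c\varepsilon/\gamma,\qquad u(\sigma)\le u_m(e^\gamma\sigma)+c\varepsilon/\gamma. \tag{13}$$
Consequently
$$\sup_{0\le\sigma\le2/\sqrt m}|u_m(\sigma)-u(\sigma)|\le c\Delta_m. \tag{14}$$

*Proof:* Apply Lemma 8 with $n=2^jm$ and $\gamma_j=2^{-j/4}\gamma/7$, for $j=0,\dots,N-1$. Since $\sum_j\gamma_j<\gamma$, the amplitude never exceeds $2e/\sqrt m<6/\sqrt m$. We obtain (13) with $u_{2^Nm}$ in place of $u$, and with the sum of the errors $\mathcal E$ in place of $c\varepsilon/\gamma$.

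In the global case this sum is at most
$$\frac{ck}{\gamma m}\sum_{j\ge0}(L+j)2^{-j/4}\le\frac{c\,kL}{\gamma m}.$$

In the local case use (11) while $2^jm\le m^{6q}$. This is allowed because $\gamma_j2^{j/2}\ge\rho/7$. There are at most $cL$ such steps, and they contribute at most $c\tau\ell k_*L/(\gamma m)+c\,m^{-q}$. Use (10) for the remaining steps. As $k\le m$ and $\gamma\ge\rho\ge m^{-1/2}$, these contribute at most
$$cL\,m^{1/2-(6q-1)/4}\le c\,m^{-q}.$$
Letting $N\to\infty$ and using Lemma 5 proves (13).

By convexity, the slope of $u$ on $[0,2e/\sqrt m]$ is at most $c\sqrt m\,u(6/\sqrt m)$. Replacing $\sigma$ by $e^{\pm\gamma}\sigma$ therefore changes $u(\sigma)$ by at most $c\gamma\,a^G(m/36)$. Apply the first inequality of (13) at $\sigma$ and the second at $e^{-\gamma}\sigma$. Taking the infimum over admissible pairs gives (14). □

## V. From Eigenvalues to Residuals

**Proof of Theorem 1.** Put $\sigma=m^{-1/2}$. The bound on $a_m$ is (14) at $\sigma$.

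For $z\ne1$ define
$$\chi(z)=\frac{u(z\sigma)-z\,u(\sigma)}{z-1}.$$
The chord of $u$ through $\sigma$ and $z\sigma$ has intercept $-\chi(z)$. The tangents at these points have intercepts $-b^G(m)$ and $-b^G(m/z^2)$. By convexity, $\chi(z)$ lies between $b^G(m)$ and $b^G(m/z^2)$.

By (4) and (14),
$$b_m\le\chi(z)+\frac{c\Delta_m}{z-1}\quad(1<z\le2),\qquad b_m\ge\chi(z)-\frac{c\Delta_m}{1-z}\quad(0<z<1).$$
Take $z=(1-\delta)^{-1/2}$ in the first bound and $z=(1+\delta)^{-1/2}$ in the second. In both cases $|z-1|\ge\delta/3$. ■

**Proof of Theorem 2.** Put $z=\sqrt{m/n}$ and $\omega=c(\Delta_m+\Delta_n)$. By (14), the functions $u_m$ and $u_n$ differ by at most $\omega$ on $[0,m^{-1/2}]$. Applying (4) to each of them,
$$a_n+\omega\ge u_m(n^{-1/2})\ge z\,a_m-(1-z)b_m,$$
$$a_m+\omega\ge u_n(m^{-1/2})\ge z^{-1}a_n+(z^{-1}-1)b_n.$$
Rearranging gives
$$b_n-\frac\omega{1-z}\le\frac{z\,a_m-a_n}{1-z}\le b_m+\frac\omega{1-z}.$$
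Now add $\lambda^{>k}$ throughout, and use $1-z\ge(n-m)/(2n)$. ■

**Proof of the direct part of Theorem 3.** Fix $t>0$ and let $n=\lceil tm\rceil$. For large $m$ we have $e^\gamma\le2$, so (13) gives
$$a^G(4n)\le a_n+o(s_m)=O(s_m).$$
As $t$ is arbitrary, $a^G(tm)=O(s_m)$ for every $t$. It follows that $\Delta_{\lceil tm\rceil}=o(s_m)$ for every $t$.

The functions $U_m(y)=u(y/\sqrt m)/s_m$ are convex and vanish at $0$. They are locally uniformly bounded, and hence locally uniformly Lipschitz. By Theorem 1 and (1) they converge to $U(y)=y\,\Phi(1/y)$ for $y>0$. Thus $U$ is convex and $U(y)/y$ is non-decreasing. Therefore $\Phi(r)=r\,U(1/r)$ is convex and non-increasing.

Suppose $\Phi$ is differentiable at $r$, and put $y=1/r$. Derivatives of convergent convex functions converge at such points, so
$$b^G(r^2m)/s_m=yU_m'(y)-U_m(y)\ \longrightarrow\ yU'(y)-U(y)=-\Phi'(r).$$
Apply the second bound of Theorem 1 at $\lceil r^2m\rceil$. Let $m\to\infty$ and then $\delta\to0$. Since $b^G$ is monotone and the one-sided derivatives of $\Phi$ are continuous at $r$, we obtain (2). ■

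## VI. Examples

The first two constructions use the kernel $\kappa(\mathbf x,\mathbf z)=\mathbf 1\{\mathbf x=\mathbf z\}$ on a finite set. Its process eigenvalues are the probabilities of the atoms, and its Gram eigenvalues are their counts in the sample.

**Proof of the converse in Theorem 3.** The given $\Phi$ is a pointwise limit of functions
$$\Psi(r)=\max_{0\le i\le p}(v_i-\beta_ir),\qquad v_i\ge0,\quad\beta_i\ge0,\quad\beta_0=0.$$
To obtain these, take $v_0=\inf\Phi$ together with supporting lines at finitely many rational points.

Fix such a $\Psi$ and a number $w>0$. Form groups of atoms, the $i$-th group having $\lceil\exp(w^2v_i^2/2)\rceil$ members. Let $N$ be the total number of atoms. Write $\beta(j)=\beta_i$ when atom $j$ is in group $i$, and let $\bar\beta$ be the average of the $\beta(j)$. Put $s_m=w/\sqrt{Nm}$, and give atom $j$ the probability
$$1/N+s_m(\bar\beta-\beta(j)).$$
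For large $m$ this is a distribution, with $\lambda_1=1/N+s_m\bar\beta$.

Let $n=\lceil r^2m\rceil$. By the central limit theorem for multinomial counts, the errors in the frequencies, multiplied by $\sqrt{Nn}$, converge in law to $\xi_j-\bar\xi$. Here the $\xi_j$ are independent standard normal variables and $\bar\xi$ is their average. Second moments are bounded and $\mathbb E\bar\xi=0$. Hence
$$\lim_{m\to\infty}r\,a_n/s_m=\mathbb E\max_j\big(\xi_j/w-r\beta(j)\big).$$
As $w\to\infty$, the maximum of $\xi_j/w$ over group $i$ tends to $v_i$ in mean. The right side therefore tends to $\Psi(r)$.

For fixed $(\Psi,w)$ we also have $s_m/(L/m)\to\infty$. Let $(\Psi,w)$ change sufficiently slowly with $m$. This property is then retained, and (1) holds at every rational $r$. Monotonicity of $a_n$ and continuity of $\Phi$ extend (1) to all $r>0$. ■

**Proof of Theorem 4.** For the first sequence take the uniform distribution on $N=\lceil m/\ln m\rceil$ atoms. Every unit vector in their span captures variance $1/N$, so $b_n=0$ for all $n$.

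Let $n=\lceil r^2m\rceil$, so that each count has mean $\mu\sim r^2\ln m$. Put $B(y)=(1+y)\ln(1+y)-y$. For $y>0$, Chernoff's bound shows that a count exceeds $(1+y)\mu$ with probability at most $e^{-\mu B(y)}$. By Stirling's formula, for fixed $y$ this probability is $m^{-r^2B(y)+o(1)}$.

There are $m^{1-o(1)}$ atoms. The union bound controls the upper tail of the largest count. For the lower tail, the probability that all counts lie below a given level is at most the product of the individual probabilities [23]. So the largest count, divided by $\mu$, converges in mean to $1+B^{-1}(r^{-2})$. Thus (1) holds with $s_m=\ln m/m$ and
$$\Phi(r)=r\,U(1/r),\qquad U=(\sqrt B)^{-1},$$
where the last expression denotes the inverse function.

The function $\sqrt B$ is strictly concave. Indeed, with $v=\ln(1+y)$ the required inequality $2BB''<(B')^2$ reads $2(v-1+e^{-v})<v^2$. Hence $U$ is strictly convex with $U(0)=0$. It follows that $\Phi$ is convex and that $\Phi'<0$ everywhere.

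By the converse in Theorem 3, another sequence has this same $\Phi$ at a scale $s_m^*$ with $s_m/s_m^*\to0$, and it satisfies (2). Multiply its kernels by $s_m/s_m^*$. This preserves the bound $R=1$ for large $m$, and multiplies $a_n$ and $b_n$ by the same factor. The result is the second sequence. ■

Our last example shows the use of the local case. Let $\phi_i$ be the process eigenfunctions, normalised by $\mathbb E\phi_i^2=1$.

**Corollary 10:** Fix a kernel and a distribution with the following properties:

- for some $\nu>1$, the sequence $i^\nu\lambda_i$ is non-increasing with a positive limit;
- $\sup_i\|\phi_i\|_\infty<\infty$;
- $\inf_{i\ne j}\mathbb E\phi_i^2\phi_j^2>0$.

Take $q\ge\nu$, and let $k=k(m)$ satisfy $kL^3/m\to0$. Then $s_m=a_m$ is a resolved scale, and $\Delta_m=o(a_{\lfloor m/200\rfloor})$.

*Proof:* Constants in this proof may depend on the problem. The assumptions give $\ell=O(k)$, so $\rho L\to0$.

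An index $i$ counted by $k_*$ has $\lambda_i\le(1+\rho)\lambda_k$, and hence $i\ge(1-\rho)k$. Also $k_*\ge1$ forces $\rho\ge1/(k+1)$. Thus $k_*\le3\rho k$, and the local value of $\varepsilon$ is $o(k^2\lambda_k/m)$. The same holds at any fixed multiple of $m$.

Next we bound $a_m$ from below. Let $y$ be the component of $x$ orthogonal to the $k$ leading eigenvectors of $C$, and let $\phi=(\phi_1,\dots,\phi_k)'$. Let $N$ and $G$ be the sample means of $y\phi'$ and $\phi\phi'$.

Consider the $k$-dimensional subspace defined by $y=\frac12N\phi$. Its training residual is at most the sample mean of $\|y-\frac12N\phi\|^2$. On the event $G\preceq2I$, this is smaller than the sample mean of $\|y\|^2$ by at least $\frac12\|N\|_2^2$. By Theorem B, the event fails with probability smaller than any power of $1/m$. Moreover $\|N\|_2^2=O(k)$, and
$$\mathbb E\|N\|_2^2=\frac1m\sum_{i\le k<j}\lambda_j\,\mathbb E\phi_i^2\phi_j^2 .$$
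Hence $a_m$ is at least a constant multiple of $k^2\lambda_k/m$. Choosing $\gamma=\max\{\rho,\sqrt{\varepsilon/a_m}\}$ shows that $a_m$ is a resolved scale.

Finally, (13) at $n=\lfloor m/200\rfloor$ gives $a^G(m/36)\le a^G(4n)\le(1+o(1))a_n$. Since $a_m\le a_n$, the bound on $\Delta_m$ follows. □

The assumptions hold for the kernel $\min(s,t)$ with the uniform distribution on $[0,1]$. There $\lambda_i=\pi^{-2}(i-\frac12)^{-2}$, $\phi_i(t)=\sqrt2\sin((i-\frac12)\pi t)$, and $\mathbb E\phi_i^2\phi_j^2=1$ for $i\ne j$. The corollary allows $k$ far larger than $\sqrt m$, where the relative spacing of neighbouring eigenvalues is below $m^{-1/2}$.

## VII. Conclusions

The bias of the Gram eigenvalues and the excess residual of kernel PCA specify a tangent to a convex function of the noise amplitude. That function is close to its Gaussian counterpart for every bounded kernel. At resolved scales, the way the eigenvalues change with the sample size therefore determines the limiting learning curve at its points of continuity. Non-negativity, convexity and monotonicity of $\Phi$ are the only constraints on the limits.

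The results concern expectations over the sample. We have shown that the global threshold is sharp for $k=1$, but we do not know whether $\Delta_m$ is the best possible error above it. In particular, it remains open whether (14) always holds with $R^2kL/m$ in place of $\Delta_m$.
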